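# What a better pulse oximeter would change: identification and minimax rates without overlap or blood gases

Claude

*Autonomous unpublished manuscript*

## Abstract

Pulse oximeters overstate oxygen saturation in patients with dark skin, and clinicians act on the readings. We ask what would have happened to these patients had the device been as accurate for them as for others. This is a path-specific effect. Standard mediation models cannot identify it when unrecorded physiology confounds the reading with the rest of the chart. We show that it is identified when the device error is Gaussian with calibrated mean and variance. The true saturation need never be observed, treatment may alter physiology over repeated visits, and the treatment policy may be unknown and deterministic.

For categorical covariates we determine the minimax risk, including the constant in its exponent. Let $\rho\neq1$ be the ratio of the two error standard deviations. Over all policies, the risk is $\exp\{-(1+o(1))\sqrt{\lambda\log n}\}$ with $\lambda=\log\{(1+\rho^2)/|1-\rho^2|\}$. Over policies that respond monotonically to the current reading, it is $n^{-\operatorname{Re}\vartheta/\pi+o(1)}$, where $\vartheta+\cot\vartheta=\pi\rho^2/2$. We also settle the case $\rho=1$. One self-normalized estimator, which never models the policy, attains all of these rates.

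## 1 Introduction

A pulse oximeter reading (SpO₂) can look reassuring while the arterial saturation (SaO₂) is dangerously low, and this happens more often in Black patients [15]. To decide whether the devices should be recalibrated or replaced, one needs to know how much the error changes treatment and outcomes.

Zhang, Jung, Mahajan, Shanmugam and Joshi [20] cast this as a problem of path-specific effects. Their $V$-specific direct effect (VDE) measures the influence of race on ventilation through oximetry variables $V$, in the presence of other chart variables $W$. They estimate it by a self-normalized doubly robust method.

They also point out several obstacles. The VDE is not identified if $W$ and $V$ have a latent common cause. Matched SaO₂ values are scarce, and time is not modelled. Moreover, $V$ contains the true saturation, so the VDE includes physiological differences as well as device error. A further obstacle is overlap, which fails for the treatment whenever a protocol dictates it from the reading.

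**Table 1.** The closest approaches.

| Study | Latent confounding | No overlap | Repeated decisions | Unknown policy | Guarantee |
|---|---|---|---|---|---|
| Zhang et al. [20] | × | × | × | ✓ | upper bound |
| Bai et al. [2] | ✓ (two proxies) | × | × | ✓ | local efficiency |
| Eckles et al. [6] | ✓ (known noise) | ✓ (one cutoff) | × | × | confidence intervals |
| This paper | ✓ (known noise) | ✓ (any policy) | ✓ | ✓ | minimax rates |

We address these obstacles by using the fact that a device can be calibrated outside the cohort. Our contributions are as follows.

1. We define the *device-specific effect* (DSE) and identify it under every treatment policy, with no positivity condition (Proposition 1).
2. We find the sharp modulus of continuity of this identification (Theorem 2). It does not depend on the dimension of $W$.
3. We give a self-normalized estimator with a finite-sample bound (Theorem 3). We prove that it attains the minimax exponent simultaneously over arbitrary policies, monotone protocols and policies with overlap (Theorem 4).

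## 2 Preliminaries

**Notation.** Bars denote histories, as in $\bar A_t=(A_1,\dots,A_t)$. We write $\phi$ for the standard normal density in the dimension at hand, $*$ for convolution, $\|\nu\|$ for the total variation norm of a signed measure, and $\mathbb E_{\mathcal D}$ for a sample average. The distance $\|P-P'\|_1$ is the $L^1$ distance between densities. The number of visits $T$ and the device parameters are fixed. Constants $C$ may depend on them and on any other parameter held fixed, and may change between lines.

**Structural causal model.** We consider the patients of one group, $X=x_1$. At visit $t=1,\dots,T$ a patient has an unobserved saturation $S_t\in\mathbb R$, chart variables $W_t$ in a standard Borel space $\mathcal W$, a reading $V_t$, and a treatment $A_t\in\{0,1\}$. Baseline covariates are part of $W_1$. The model is

$$
\begin{aligned}
(S_t,W_t)&=f_t(U,\bar A_{t-1}), & V_t&=S_t+b_{x_1}+\sigma_{x_1}\xi_t,\\
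A_t&\sim q_t(\cdot\mid \bar V_t,\bar W_t,\bar A_{t-1}), & Y&=f_Y(U,\bar A_T)\in[0,1].
\end{aligned}\tag{1}
$$

The errors $\xi_t$ are independent standard normals, independent of $U$, and treatments are drawn with independent randomization. The latent variable $U$, the functions $f_t,f_Y$ and the *policy* $q=(q_t)$ are arbitrary and unknown. In particular, $U$ confounds readings, covariates and outcome. The outcome may be an indicator of ventilation, its rescaled duration, or survival.

The *physiology* $G$ is the joint law of all potential values $S_t(\bar a_{t-1})$, $W_t(\bar a_{t-1})$ and $Y(\bar a_T)$. We observe $n$ independent charts $O=(\bar W_T,\bar V_T,\bar A_T,Y)$. The bias $b_x$ and standard deviation $\sigma_x>0$ are known from calibration, both for $x_1$ and for a reference group $x_0$. Any error that the intervention is to leave unchanged can be included in $S_t$.

### 2.1 Related work

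**Path-specific effects.** Graphical identification goes back to Avin et al. [1], and the estimator in [20] builds on Miles et al. [13]. Ou et al. [14] treat repeated treatments with multiple mediators. Bai et al. [2] allow latent confounding, given two proxies, completeness, bridge functions and positivity. Kuroki and Pearl [11] recover causal effects by inverting a known error mechanism. Incremental interventions [9] avoid positivity by leaving deterministic decisions unchanged, whereas a new device does change such decisions.

**Noise-induced randomization.** The closest work is that of Eckles et al. [6], from whom we take the idea that known measurement noise can stand in for randomization. They study a single decision made at a known cutoff. They note point identification under Gaussian noise and build confidence intervals for policy effects, including those of moving the cutoff and reducing the noise. We allow any unknown sequential policy and prove matching bounds on the risk.

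**Extrapolation and mixtures.** The ill-conditioning of analytic continuation is studied in [3, 17]. Our proofs use Remez-type inequalities along lines [4], Wiener's spectral factorization [18], Smolyak's tensor construction [16], moduli of continuity [5] and Hermite perturbations [10]. The likelihood argument follows [7, 19]. That the policy factors out of the likelihood is familiar from partially observed decision processes [12].

## 3 Device error as a path-specific effect

We switch race from $x_1$ to $x_0$ on the edges $X\to V_t$ and nowhere else.

**Definition 1 (Device-specific effect).** Let $P=P_{G,q}$ be the law of $O$ under (1). Let $P^*=P^*_{G,q}$ be its law when $(b_{x_1},\sigma_{x_1})$ is replaced by $(b_{x_0},\sigma_{x_0})$. Then
$$
\mathrm{DSE}=\mathbb E_P[Y]-\psi,\qquad \psi=\mathbb E_{P^*}[Y].
$$

Patients keep their physiology and clinicians keep their policy. The new readings change treatments, which in turn change later saturations.

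After shifting $S_t$ and changing units, the actual reading is $S_t+\xi_t$ and the reference reading is $S_t-b+\rho\xi_t$, where
$$
b=(b_{x_1}-b_{x_0})/\sigma_{x_1},\qquad \rho=\sigma_{x_0}/\sigma_{x_1}.
$$
We assume $(b,\rho)\ne(0,1)$. Let $k(v)=\rho^{-T}\phi((v+b\mathbf 1)/\rho)$ be the reference error density on $\mathbb R^T$.

Write a chart as $(c,v)$, with $c=(\bar a,\bar w,y)$ and $v\in\mathbb R^T$. For each $\bar a$, disintegrate the law of $(\bar S(\bar a),\bar W(\bar a),Y(\bar a))$ as $G_c(d\bar s)\,\mu(dc)$. Here $\mu$ is a dominating measure and $G_c$ is a finite measure on $\mathbb R^T$. Conditioning on $U$ in (1) shows that $P$ and $P^*$ have densities

$$
p=q_c(v)\,g_c(v),\qquad p^*=q_c(v)\,g^*_c(v),\qquad g_c=G_c*\phi,\quad g_c^*=G_c*k,\tag{2}
$$

where $q_c(v)=\prod_t q_t(a_t\mid\bar v_t,\bar w_t,\bar a_{t-1})\in[0,1]$.

**Proposition 1 (Identifiability).** If $P_{G,q}=P_{G',q'}$, then $P^*_{G,q}=P^*_{G',q'}$. Moreover,
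$$
\psi=\mathbb E_P[\omega Y],\qquad \omega=\frac{g_c^*(v)}{g_c(v)}=\mathbb E_P\Big[\frac{k(\xi)}{\phi(\xi)}\,\Big|\,O\Big].\tag{3}
$$

All proofs are in Appendix A. This one uses analytic continuation, so it does not by itself say whether estimation is feasible. For a class $\mathcal Q$ of policies, we measure stability by
$$
\Omega_{\mathcal Q}(\varepsilon)=\sup\big\{\|P^*_{G,q}-P^*_{G',q}\|_1:\ q\in\mathcal Q,\ \|P_{G,q}-P_{G',q}\|_1\le\varepsilon\big\},
$$
where $G$ and $G'$ are unrestricted.

**Definition 2 (Policy classes and exponents).**

- $\mathcal Q_{\rm all}$ contains every policy.
- $\mathcal Q_{\rm mon}$ contains the *monotone protocols*. In these, $q_t(1\mid\bar v_t,\bar w_t,\bar a_{t-1})$ depends on the readings only through $v_t$ and is monotone in $v_t$.
- $\mathcal Q_{\rm pos}$ contains the policies with $q_t\ge q_{\min}$, for a fixed $q_{\min}\in(0,1/2)$.

For $\rho\ne1$ put $\lambda=\log\{(1+\rho^2)/|1-\rho^2|\}$. For $\rho>0$ put $\kappa=\frac2\pi\operatorname{Re}\vartheta$, where $\vartheta$ is the unique solution of
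$$
\vartheta+\cot\vartheta=\frac{\pi\rho^2}{2},\qquad 0<\operatorname{Re}\vartheta\le\frac\pi2,\quad \operatorname{Im}\vartheta\ge0.\tag{4}
$$

Monotone protocols include "ventilate when the reading first falls below a threshold", where the threshold is any function of the covariate history. The root of (4) is non-real exactly when the reference device is more precise.

**Theorem 2 (Sharp stability).** Let $L=\log(1/\varepsilon)\to\infty$. Uniformly in $\mathcal W$, we have $\Omega_{\mathcal Q}(\varepsilon)=\exp\{-(1+o(1))\Lambda_{\mathcal Q}(L)\}$, where
$$
\Lambda_{\mathcal Q}(L)=
\begin{cases}
\sqrt{2\lambda L} & \mathcal Q=\mathcal Q_{\rm all},\ \rho\ne1,\\
\sqrt{L\log L} & \mathcal Q=\mathcal Q_{\rm all},\ \rho=1,\\
\kappa L & \mathcal Q=\mathcal Q_{\rm mon},\\
\rho^2L & \mathcal Q=\mathcal Q_{\rm pos},\ \rho<1.
\end{cases}
$$

The last case is the classical exponent for the backward heat equation, included for comparison. The first two show that no policy can destroy stability. If a treatment is given on a small set of readings, extrapolation from that set is hard. But the treatment is then also rare under the new device, so little depends on it. Balancing these two effects produces the square roots.

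### 3.1 Estimating the device-specific effect

By (2), the policy cancels both from likelihood ratios between physiologies and from the weight (3). It therefore never has to be estimated.

For the minimax theory, let $\mathcal W$ be finite and $Y$ binary, and let $\mu$ be counting measure. An outcome in $[0,1]$ can be replaced by a Bernoulli draw with that mean, which leaves the DSE unchanged. Fix $B\ge2$. Let $\mathcal G_B$ be the set of physiologies with $\mathbb E\exp|S_t(\bar a_{t-1})|\le B$ for all $t$ and $\bar a_{t-1}$.

**Definition 3 (Self-normalized DSE estimator).**

1. (**Splitting**) Divide the sample $\mathcal D$ into $\mathcal D_1$ of size $\lfloor n/2\rfloor$ and its complement $\mathcal D_2$.
2. (**Fitting**) Choose $\hat G\in\mathcal G_B$ that maximizes the concave criterion $\sum_{(c,v)\in\mathcal D_1}\log g_c(v)$ to within $1$.
3. (**Weighting**) Put $\hat\omega=\min(\hat g^*/\hat g,M)$ for a level $M\ge1$, with $0/0=1$. Return
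$$
\hat\psi=\frac{\mathbb E_{\mathcal D_2}[\hat\omega Y]}{\mathbb E_{\mathcal D_2}[\hat\omega]},\qquad \widehat{\mathrm{DSE}}=\mathbb E_{\mathcal D}[Y]-\hat\psi .
$$

The next bound holds for any covariate space and any fitting method in step 2.

**Theorem 3 (Finite-sample bound).** Let $q\in\mathcal Q$, let $\hat G$ be any physiology computed from $\mathcal D_1$, and put $\varepsilon=\|P_{\hat G,q}-P_{G,q}\|_1$. Given $\mathcal D_1$, with probability at least $1-\delta$,
$$
|\hat\psi-\psi|\le2\Big\{\Omega_{\mathcal Q}(\varepsilon)+M\varepsilon+M\sqrt{\frac{\log(4/\delta)}{n}}+\int(k-M\phi)_+\Big\}.
$$

If $\rho<1$, then $k/\phi$ is bounded and a constant $M$ removes the last term. Our main result concerns the minimax risk
$$
\mathcal R_n(\mathcal Q)=\inf_{\text{estimators }\hat d}\ \sup_{G\in\mathcal G_B,\ q\in\mathcal Q}\mathbb E\,|\hat d-\mathrm{DSE}|.
$$

**Theorem 4 (Minimax rates).** For every fixed $T$ and finite $\mathcal W$,
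$$
\begin{aligned}
\mathcal R_n(\mathcal Q_{\rm all})&=\exp\big\{-(1+o(1))\sqrt{\lambda\log n}\big\} &&(\rho\ne1),\\
\mathcal R_n(\mathcal Q_{\rm all})&=\exp\big\{-(1+o(1))\sqrt{\tfrac12\log n\,\log\log n}\big\} &&(\rho=1),\\
\mathcal R_n(\mathcal Q_{\rm mon})&=n^{-\kappa/2+o(1)} &&(\rho>0),\\
\mathcal R_n(\mathcal Q_{\rm pos})&=n^{-\rho^2/2+o(1)} &&(\rho<1).
\end{aligned}
$$
The estimator of Definition 3 with $M=n^{(1-\rho^{-2})_+/2}\exp\{(\log n)^{3/4}\}$ attains all four rates. The lower bounds hold even if the policy is known.

## 4 Examples

**The cost of added precision.** Table 2 evaluates the exponents. Expanding (4) at $\vartheta=\pi/2$ shows that $1-\kappa$ is of order $|1-\rho|^{1/3}$. A small gain in precision is therefore much harder to evaluate than a pure correction of bias. Under monotone protocols, a 2% smaller standard deviation moves the rate from about $n^{-0.5}$ to about $n^{-0.4}$.

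**Table 2.** Exponents, to two decimals.

| $\rho$ | 1 | 0.98 | 0.9 | 0.8 | 0.5 |
|---|---|---|---|---|---|
| $\rho^2$ (overlap) | 1 | 0.96 | 0.81 | 0.64 | 0.25 |
| $\kappa$ (monotone protocols) | 1 | 0.80 | 0.61 | 0.46 | 0.17 |
| $\lambda$ (all policies) | – | 3.90 | 2.25 | 1.52 | 0.51 |

**Policies that remember readings.** The slow rates come from a treatment given on a narrow band $[0,\ell]$ of readings. Such bands arise from simple rules. If $A_1=1[V_1\le0]$ and $A_2=1[V_1\le\ell]$, delayed treatment occurs exactly when $0<V_1\le\ell$. The construction of Appendix A.5, applied to $Y(0,1)$, then gives the lower bounds for $\mathcal Q_{\rm all}$. So the polynomial rate does not extend to all policies that are monotone in the whole reading history.

## 5 Discussion

In model (1), the effect of an oximeter's error can be recovered from the charts of the affected group and a calibration of the device. Latent physiology and deterministic protocols do not prevent this. The attainable exponent depends only on the policy class and the ratio of precisions. It does not depend on the size of the bias or on the fixed number of visits.

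**Limitations.** Two assumptions carry the identification, and neither can simply be dropped.

First, treatment must depend on physiology only through the chart. To see why, take $T=1$, $Y=A_1$, $\rho=1$ and $S_1\sim N(0,1)$. Treating with a probability that decreases strictly in $S_1$ gives a zero DSE. The policy $q_1(1\mid v)=P(A_1=1\mid V_1=v)$ gives the same charts and a nonzero DSE.

Second, the error law matters. With bounded errors, some patients may be treated only under the reference device, and their treated outcomes are then unconstrained.

We also take the calibration as exact and the bias as constant in $S_t$. Constants grow with $T$, and we make no claim for growing $T$. The lower bounds use unbounded saturations, so faster rates may hold on a fixed compact range. We have not analysed clinical data.

**Broader impact.** The model applies to other instruments that guide treatment and whose error differs between groups. The lower bounds show that a narrow confidence interval for such an effect may owe much to modelling assumptions. This matters most when an analysis reports little harm.

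## A Proofs

Throughout, $\alpha=(1-\rho^2)/(1+\rho^2)$ and $\tau=\rho^2-1$. Thus $|\alpha|=e^{-\lambda}$ when $\rho\neq1$.

### A.1 Proof of Proposition 1

Either $G_c=0$, or $g_c$ is positive everywhere. Hence (2) gives $dP^*=\omega\,dP$. Given $O=(c,v)$, the saturation vector has law proportional to $\phi(v-s)G_c(ds)$. This proves (3).

Suppose $P_{G,q}=P_{G',q'}=P$, and use a common $\mu$. Both $q_t$ and $q'_t$ are versions of the conditional law of $A_t$ given the chart so far. So $q_c(v)=q_c'(v)>0$, and therefore $g_c(v)=g_c'(v)$, $P$-almost surely.

For $P$-almost every $c$, the real analytic functions $g_c$ and $g'_c$ thus agree on a set of positive Lebesgue measure, and hence everywhere. Fourier transformation gives $G_c=G'_c$. The two models therefore have the same $\omega$, $P$-almost surely. ∎

### A.2 Upper bounds in Theorem 2 for arbitrary policies

In A.2 and A.4, $q$ stands for one of the functions $q_c:\mathbb R^T\to[0,1]$. Suppose that every such function from the class $\mathcal Q$ satisfies
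$$
\int q\,|\nu*k|\le\delta\|\nu\|+\Gamma\int q\,|\nu*\phi|\qquad\text{for all finite signed measures }\nu.\tag{5}
$$
Take $\nu=G_c-G_c'$ and integrate over $c$. Since $\int\|G_c\|\,d\mu=2^T$, we obtain
$$
\Omega_{\mathcal Q}(\varepsilon)\le2^{T+1}\delta+\Gamma\varepsilon.\tag{6}
$$

We prove (5) one cube at a time. For a closed unit cube $I$ with centre $o$, put $\|\nu\|_I=\int e^{-|u-o|}\,d|\nu|(u)$.

**Lemma 1 (Local extrapolation).** Let $\ell\in(0,1]$, let $E\subset I$ be closed with measure at least $\ell/2$, and put $s=\sup_E|\nu*\phi|$.

(i) If $\rho=1$, then for every integer $N\ge1$,
$$
\sup_I|\nu*k|\le(C/\sqrt N)^N\|\nu\|_I+(C/\ell)^Ns .
$$

(ii) If $\rho\ne1$, fix $R\in(1,e^{\lambda/2})$ and $\eta\in(0,1)$. Then for every integer $m\ge1$, with $N=\lceil(1+\eta)m\rceil$,
$$
\sup_I|\nu*k|\le CR^{-m}\|\nu\|_I+(Cm/\ell)^Ns .
$$

*Proof.* We may assume $o=0$ and $\|\nu\|_I=1$. Put
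$$
F(z)=\int e^{z\cdot u-|u|^2/2}\,d\nu(u),\qquad z\in\mathbb C^T.
$$
Then $\nu*\phi=\phi F$ on $\mathbb R^T$, and $|F(z)|\le e^{(|z|+1)^2/2}$. Fix a ball $I'$ containing $I$ and $I+b\mathbf 1$. Cauchy's estimate with radius $\sqrt N$ bounds every $N$th directional derivative of $F$ on $I'$ by $N!\,(C/\sqrt N)^N$.

Let $x\in I'$. By polar coordinates, some ray from $x$ meets $E$ in a set of length at least $\ell/C$. Choose $N$ points of that set with consecutive gaps at least $\ell/(CN)$, and interpolate $F$ along the ray at these points. The absolute values of the Lagrange basis polynomials at $x$ sum to at most
$$
\sum_{j=1}^N\frac{(CN/\ell)^{N-1}}{(j-1)!\,(N-j)!}\le(C/\ell)^N .
$$
Adding the interpolation remainder gives
$$
\sup_{I'}|F|\le C^N\Xi,\qquad \Xi=N^{-N/2}+\ell^{-N}s.\tag{7}
$$
When $\rho=1$ we have $(\nu*k)(v)=(\nu*\phi)(v+b\mathbf 1)$, so (i) follows.

For (ii), the derivative bound and (7) show that the Taylor polynomial of $F$ of degree $N-1$ is bounded by $C^N\Xi$ on $I$. The coefficients of a polynomial of degree less than $N$ are at most $C^N$ times its supremum on $I$. Hence
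$$
\Big|\int u^{\mathbf i}e^{-|u|^2/2}\,d\nu\Big|=|\partial^{\mathbf i}F(0)|\le \mathbf i!\,C^N\Xi\qquad(|\mathbf i|<N).\tag{8}
$$

Fix $v\in I$, put $y=(v+b\mathbf 1)/\rho^2$, and define
$$
H(\zeta)=\int\exp\Big\{-\frac{1+\alpha\zeta^2}{1-\alpha\zeta^2}\,\frac{|u|^2}2+\zeta\,y\cdot u\Big\}\,d\nu(u)=\sum_{j\ge0}H_j\zeta^j .
$$
Since $(1+\alpha)/(1-\alpha)=\rho^{-2}$, we have $(\nu*k)(v)=k(v)H(1)$. On $|\zeta|\le R$ the fraction in the exponent has real part bounded below by a positive constant, because $|\alpha|R^2<1$. The integrand is then bounded by $Ce^{-|u|}$. So $|H|\le C$ on this disc, and $\sum_{j\ge m}|H_j|\le CR^{-m}$.

For the remaining coefficients, write the integrand as $e^{-|u|^2/2}$ times
$$
\exp\Big\{-\frac{\alpha\zeta^2}{1-\alpha\zeta^2}\,u\cdot u+\zeta\,y\cdot u\Big\}=\sum_j\sum_{|\mathbf i|\le j}p_{j\mathbf i}\,\zeta^ju^{\mathbf i}.
$$
Cauchy's estimate on $|\zeta|=1$, $|u_t|=|\mathbf i|^{1/2}$ gives $|p_{j\mathbf i}|\le C^{|\mathbf i|}|\mathbf i|^{-|\mathbf i|/2}$. Together with (8) and $\mathbf i!\le|\mathbf i|^{|\mathbf i|}$, this yields $\sum_{j<m}|H_j|\le C^Nm^{m/2}\Xi$. Finally, $C^Nm^{m/2}N^{-N/2}\le C^Nm^{-\eta m/2}=O(R^{-m})$, which proves (ii). ∎

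Tile $\mathbb R^T$ by unit cubes, so that $\sum_I\|\nu\|_I\le C\|\nu\|$. Fix a large $D$. For a cube $I$, put $\ell=\int_Iq$ and $e_I=\int_Iq\,|\nu*\phi|$. If $\ell\le e^{-D}$, then directly $\int_Iq\,|\nu*k|\le Ce^{-D}\|\nu\|_I$.

Otherwise write $\ell=e^{-x}$ with $0\le x<D$. By Markov's inequality and $q\le1$, the set $E=\{v\in I:|\nu*\phi|\le2e_I/\ell\}$ has measure at least $\ell/2$. We apply Lemma 1 to this set and multiply by $\ell$.

*Case $\rho\ne1$.* Take $m=\lceil(D-x)/\log R\rceil$. Then
$$
\int_Iq\,|\nu*k|\le Ce^{-D}\|\nu\|_I+2(Cm/\ell)^Ne_I,
$$
where
$$
N\log(Cm/\ell)\le\frac{(1+\eta)\,x(D-x)}{\log R}+O(D\log D)\le\frac{(1+\eta)D^2}{4\log R}+O(D\log D).
$$
Sum over the cubes, and take $\eta$ small and $R$ close to $e^{\lambda/2}$. For any fixed $\eta'\in(0,1)$ and large $D$, (5) then holds with $\delta=Ce^{-D}$ and $\log\Gamma=(1+\eta')D^2/(2\lambda)$. With $D=(1-\eta')\sqrt{2\lambda L}$ we have $\Gamma\varepsilon\le e^{-\eta'L}$, and (6) gives the claim.

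*Case $\rho=1$.* Fix $\eta\in(0,1/2)$ and take $N=\lceil\{2(D-x)+\eta D\}/\log D\rceil$. Then $\log N\sim\log D$ uniformly in $x$, so $(C/\sqrt N)^N\le e^{-(D-x)}$ for large $D$. Also
$$
N\log(C/\ell)\le(\tfrac12+\eta)D^2/\log D+O(D).
$$
So (5) holds with $\delta=Ce^{-D}$ and this bound on $\log\Gamma$. With $D=(1-2\eta)\sqrt{L\log L}$ we have $\Gamma\varepsilon\le e^{-\eta L}$ for large $L$, and (6) again gives the claim. ∎

### A.3 The exponent $\kappa$

For $\operatorname{Re}z>0$ define
$$
\Psi(z)=\frac1\pi\int_{-1}^1\frac{1-t^2}{z-it}\,dt=\frac2\pi\big\{(1+z^2)\operatorname{arccot}z-z\big\},\qquad \Sigma(z)=\Psi(z)+\tau z^2 .
$$
The function $\Psi$ extends continuously to the closed half-plane and vanishes at infinity. Its real part is the Poisson integral of $(1-t^2)_+$.

**Lemma 2 (Saddle point).** Equation (4) has a unique solution. If $\rho\ne1$, then $0<\kappa<\min(1,\rho^2)$, and $z_*=\tan\vartheta$ is a nondegenerate critical point of $\Sigma$. There is also a polygonal path $\mathcal C$ from $-i$ to $i$ with these properties:

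- apart from its endpoints, it lies in $\operatorname{Re}z>0$;
- $\operatorname{Re}\Sigma\le1-\kappa$ on $\mathcal C$, with equality only at $z_*$ and $\bar z_*$;
- it crosses each of these points once, in the direction of steepest descent.

If $\rho=1$, then $\kappa=1$, and for each $\eta>0$ there is a path with the first property on which $\operatorname{Re}\Sigma\le\eta$.

*Proof.* Put $J(\vartheta)=\vartheta+\cot\vartheta$, and follow the boundary of the half-strip $0<\operatorname{Re}\vartheta<\pi/2$, $\operatorname{Im}\vartheta>0$. We have
$$
J(is)=i(s-\coth s),\qquad J(\tfrac\pi2+is)=\tfrac\pi2+i(s-\tanh s),
$$
and $J$ decreases from $\infty$ to $\pi/2$ on $(0,\pi/2]$. Also $J\sim1/\vartheta$ at $0$, and $J=\vartheta-i+o(1)$ at infinity. By the argument principle, $J$ maps the half-strip bijectively onto
$$
\{\operatorname{Re}J>0\}\setminus\{\operatorname{Re}J\ge\pi/2,\ \operatorname{Im}J\ge0\}.
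$$
So (4) has exactly one solution. It is interior for $\rho<1$, equals $\pi/2$ for $\rho=1$, and lies in $(0,\pi/2)$ for $\rho>1$.

The map $z=\tan\vartheta$ sends the half-strip onto the open first quadrant. In this coordinate,
$$
\Sigma=1+\rho^2z^2-\tfrac2\pi\{(1+z^2)\vartheta+z\},\qquad \Sigma'(z)=2z\{\rho^2-\tfrac2\pi J(\vartheta)\}.
$$
For $\rho\ne1$ the root of (4) thus gives a critical point with $\Sigma(z_*)=1-2\vartheta/\pi$. It is nondegenerate because $J'=-\cot^2\vartheta\ne0$. Write $u=\operatorname{Re}\Sigma$ and $u_*=1-\kappa$. We construct the upper half of $\mathcal C$ and then reflect it.

*Case $\rho>1$.* Here $z_*$ is real and $\Sigma''(z_*)>0$. A convolution of symmetric unimodal functions is maximal at $0$, so $u(z_*+it)\le u_*-\tau t^2$. Go up from $z_*$ to a large height, then left almost to the imaginary axis, then straight to $i$. On the last two segments $u<0$, because $\operatorname{Re}\Psi\le1$ and $u(it)=-\tau t^2$ for $t\ge1$.

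*Case $\rho=1$.* Use a path of the same shape that starts far out on the real axis. This works because $u$ vanishes at infinity and on $i[1,\infty)$.

*Case $\rho<1$.* Work in a closed quarter disc of large radius $r$. On the real axis, $u$ decreases from $u(0)=1>u_*$. On the imaginary axis, it decreases to $u(i)=1-\rho^2$ and then increases. On the arc $z=re^{i\theta}$, we have $u=\tau r^2\cos2\theta+O(1)$ and $\partial_\theta u=-2\tau r^2\sin2\theta+O(1)$. So $\{u<u_*\}$ meets the boundary in one arc containing $r$ and at most one further interval, which contains $i$.

By the minimum principle, every component of $\{u<u_*\}$ in the quarter disc meets the boundary. The two descent directions at $z_*$ lead into different components. Otherwise we could join them into a Jordan curve on which $u\le u_*$. One ascent direction would point inside this curve, contradicting the maximum principle.

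Hence one of the two components contains $r$ and the other contains $i$. This gives $1-\rho^2<u_*$, that is, $\kappa<\rho^2$. It also gives a polygonal path from $r$ through $z_*$ to $i$. A small perturbation moves its inner vertices off the axes. ∎

### A.4 The remaining upper bounds in Theorem 2

In one dimension we use the transform $\mathcal Lf(h)=\int f(x)e^{-hx}dx$, and we write $t=\operatorname{Im}h$. Let $k_\beta$ be the $N(-\beta,\rho^2)$ density, so that
$$
\mathcal Lk_\beta/\mathcal L\phi=\mathcal E(h):=e^{\beta h+\tau h^2/2}.
$$
For large $K$, put
$$
\Psi_K(h)=\frac{K^2}2\Psi(h/K),\qquad \chi(h)=\sqrt{\frac K{2\pi}}\int_{-K}^Ke^{K(h-is)^2/2}\,ds .
$$
Then $\operatorname{Re}\Psi_K(it)=(K^2-t^2)_+/2$.

The entire function $\chi$ is a smooth cutoff. Its defining expression equals $1$ when the integral is extended to all of $\mathbb R$. So for $|\operatorname{Re}h|\le2$ and any fixed $a>0$, Gaussian tail bounds give
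$$
\big|\chi(h)-1[|t|\le K]\big|\le e^{2K-K(|t|-K)^2/2}\le e^{O(K)-a|t^2-K^2|}.\tag{9}
$$
If a function $N$ is analytic with Gaussian decay on this strip, shifting the inversion contour shows that
$$
|\mathcal L^{-1}N(x)|\le e^{-2|x|}\max_\pm\int|N(\pm2+it)|\,dt.\tag{10}
$$

**Lemma 3 (One-sided kernels).** Fix $\beta\in\mathbb R$ and $\eta>0$. For each $K\ge1$ there is a real function $\gamma$, vanishing on $(-\infty,0)$, with
$$
\|\gamma\|_1\le Ce^{(1-\kappa+\eta)K^2/2},\qquad\|\gamma*\phi-k_\beta\|_1\le Ce^{-(\kappa-\eta)K^2/2}.
$$
If $\rho<1$ and the support condition is dropped, $\kappa$ may be replaced by $\rho^2$.

*Proof.* It suffices to treat large $K$. The last assertion follows from (9) and (10) with $\mathcal L\gamma=\mathcal E\chi$.

We first prove the main assertion with $L^2$ norms. Put
$$
\gamma_0(x)=\frac1{2\pi i}\int_{-iK}^{iK}\mathcal E(z)e^{zx}dz=\frac1{2\pi i}\int_{K\mathcal C}\mathcal E(z)e^{zx}dz .
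$$
By Plancherel's theorem, $\|\gamma_0\|_2\le\sqrt K e^{(1-\rho^2)_+K^2/2}$ and $\|\gamma_0*\phi-k_\beta\|_2\le Ce^{-\rho^2K^2/2}$. These bounds suffice because $\kappa\le\min(1,\rho^2)$. It remains to cancel $\gamma_0$ on the negative axis.

For $\operatorname{Re}z>0$, let $d_z\in L^2$ have transform $e^{\Psi_K(z)-\Psi_K(h)}/(z-h)$ on the imaginary axis. The function $1/(z-h)$ is the transform of $e^{zx}1[x<0]$. The difference of these two transforms has a removable singularity at $h=z$ and lies in the Hardy space $H^2$ of the right half-plane. By the Paley–Wiener theorem, $d_z(x)=e^{zx}$ for $x<0$. Plancherel's theorem gives
$$
\|d_z\|_2\le\frac{|e^{\Psi_K(z)}|}{\sqrt{2\operatorname{Re}z}},\qquad\|d_z*\phi\|_2\le e^{-K^2/2}\frac{|e^{\Psi_K(z)}|}{\sqrt{2\operatorname{Re}z}}.
$$

The function
$$
\gamma_1=\gamma_0-\frac1{2\pi i}\int_{K\mathcal C}\mathcal E(z)\,d_z\,dz
$$
therefore vanishes on $(-\infty,0)$. By Lemma 2, $|\mathcal Ee^{\Psi_K}|\le e^{(1-\kappa+\eta/2)K^2/2+O(K)}$ on $K\mathcal C$. Also $(\operatorname{Re}z)^{-1/2}$ is integrable along $\mathcal C$. So both claimed bounds hold for $\gamma_1$ in $L^2$, for every $\beta$ and $\eta$. We may replace $\gamma_1$ by its real part.

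To pass to $L^1$, put $\gamma(x)=e^{-\beta-\tau/2}e^{-x}\gamma_1(x)$. Then $\|\gamma\|_1\le C\|\gamma_1\|_2$. Completing squares shows that, for a constant $C_0$,
$$
(\gamma*\phi-k_{\beta+\tau})(x+1)=C_0\,e^{-x}(\gamma_1*\phi-k_\beta)(x).
$$
On $x\ge-C_1K$, the $L^1$ norm of this function is at most $Ce^{C_1K}\|\gamma_1*\phi-k_\beta\|_2$. On $x<-C_1K$, the support of $\gamma$ and Gaussian tails bound it by $e^{-K^2}$, once $C_1$ is large. Since $\beta$ and $\eta$ were arbitrary, the lemma follows. ∎

For a monotone protocol, $q=q_c$ is monotone in each coordinate. Fix $\eta<\kappa$. In a nonincreasing coordinate, let $\gamma^{(j)}$ be the kernel of Lemma 3 with $\beta=b$ and $K^2=2j$. In a nondecreasing coordinate, use the reflection of the kernel for $\beta=-b$.

Put $\gamma^{(0)}=0$ and $\Delta_j=\gamma^{(j)}-\gamma^{(j-1)}$. Then
$$
\|\Delta_j\|_1\le Ce^{(1-\kappa+\eta)j},\qquad\|\Delta_j*\phi\|_1\le Ce^{-(\kappa-\eta)j},\qquad\sum_{j\ge1}\Delta_j*\phi=k_b .
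$$
Using the appropriate kernels in each coordinate, define
$$
\gamma=\sum_{j_1+\dots+j_T\le L}\Delta_{j_1}\otimes\dots\otimes\Delta_{j_T}.
$$
Summing over the included and the omitted indices gives, respectively,
$$
\|\gamma\|_1\le CL^Te^{(1-\kappa+\eta)L},\qquad\|\gamma*\phi-k\|_1\le CL^Te^{-(\kappa-\eta)L}.
$$

For $x$ in the support of $\gamma$ we have $q(v)\le q(v-x)$. Hence
$$
\int q\,|\nu*k|\le\|\gamma*\phi-k\|_1\|\nu\|+\|\gamma\|_1\int q\,|\nu*\phi| .
$$
By (6), $\Omega_{\mathcal Q_{\rm mon}}(\varepsilon)\le CL^T\varepsilon^{\kappa-\eta}$. For $\mathcal Q_{\rm pos}$, use the two-sided kernels and the inequality $q(v)\le q_{\min}^{-T}q(v-x)$. ∎

### A.5 Lower bounds in Theorems 2 and 4

Only the first visit is needed. Let all $W_t$ be constant. For $t\ge2$, let $S_t=0$ and let $A_t$ be a fair coin. Write $q(v)=q_1(1\mid v)$ and $k=k_b$.

**Lemma 4 (Two points).** Suppose this policy lies in $\mathcal Q$, and a real function $\nu$ satisfies
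$$
|\nu(s)|\le e^{-2|s|},\qquad\int q(v)\,(\nu*\phi)^2(v)\,e^{2|v|}dv\le\frac1n.\tag{11}
$$
Then for large $n$,
$$
\Omega_{\mathcal Q}(Cn^{-1/2})\ge\Big|\int q\,(\nu*k)\Big|,\qquad\mathcal R_n(\mathcal Q)\ge\frac1C\Big|\int q\,(\nu*k-\nu*\phi)\Big| .
$$
Moreover, $|\int q\,(\nu*\phi)|\le n^{-1/2}$.

*Proof.* Give $S_1$ the density $g_0(s)=e^{-2|s|}$, so that $\mathbb Ee^{|S_1|}=2$. Let $Y=A_1Y'$, where $Y'$ given $S_1=s$ is Bernoulli with mean $\frac12\{1\pm\nu(s)/g_0(s)\}$.

The two chart laws have squared Hellinger distance at most $2\int q\,(\nu*\phi)^2/(g_0*\phi)$. This is at most $C/n$, since $g_0*\phi\ge g_0/C$. The two values of $\psi$ differ by $\int q\,(\nu*k)$, and those of $\mathbb E_P[Y]$ differ by $\int q\,(\nu*\phi)$. This gives the bound on $\Omega_{\mathcal Q}$, and Le Cam's two-point inequality gives the bound on $\mathcal R_n$. The last assertion follows from the Cauchy–Schwarz inequality. ∎

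The two hypotheses share one policy, so knowing it does not help. We now choose $q$ and $\nu$ for each class.

**Arbitrary policies.** Let $\nu_m(s)$ be the coefficient of $z^m$ in $e^{2sz-z^2-s^2/2}$, a multiple of a Hermite function. The exponent has real part $|z|^2-\frac12(s-2\operatorname{Re}z)^2$. Cauchy's estimate on $|z|=\sqrt{m/2}$ gives
$$
|\nu_m(s)|\le(2e/m)^{m/2}\exp\{-\tfrac12(|s|-\sqrt{2m})_+^2\}.
$$
So $\nu=e^{-2-2\sqrt{2m}}(m/2e)^{m/2}\nu_m$ satisfies the first condition in (11).

Convolving the generating function gives
$$
(\nu_m*\phi)(v)=\frac{e^{-v^2/4}\,v^m}{\sqrt2\,m!},\qquad(\nu_m*k)(v)=\frac{e^{-(v+b)^2/(2+2\rho^2)}}{\sqrt{1+\rho^2}}\;p_m\Big(\frac{2(v+b)}{1+\rho^2}\Big),
$$
where $p_m(y)$ is the coefficient of $z^m$ in $e^{yz-\alpha z^2}$. Take $q=1_{[0,\ell]}$ with $\ell=n^{-1/(2m)}$. Since $|(\nu*\phi)(v)|\le|v|^m$, the second condition in (11) holds for large $m$.

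If $\rho=1$, then $p_m(y)=y^m/m!$ and $b\ne0$. Take $m\sim\sqrt{2\log n/\log\log n}$. Then $\ell\to0$, and
$$
\Big|\int q\,(\nu*k)\Big|=\ell\,m^{-m/2}e^{O(m)}=\exp\big\{-(1+o(1))\sqrt{\tfrac12\log n\log\log n}\big\}.
$$

If $\rho\ne1$, put $d_m=p_m\sqrt{m!}\,(2|\alpha|)^{-m/2}$. Differentiating the generating function in $z$ and in $y$ gives
$$
\sqrt{m+1}\,d_{m+1}=\frac{y\,d_m}{\sqrt{2|\alpha|}}-\operatorname{sign}(\alpha)\sqrt m\,d_{m-1},\qquad d_m'=\sqrt{\frac m{2|\alpha|}}\,d_{m-1}.
$$
The matrices taking $(d_{m-1},d_m)$ to $(d_m,d_{m+1})$ are invertible. They converge to an orthogonal matrix, uniformly for bounded $y$. Since $d_0=1$, it follows that $|d_m|+|d_{m+1}|=e^{o(m)}$ uniformly for bounded $y$.

We may therefore choose $m=\sqrt{\log n/\lambda}+O(1)$ with $|d_m|=e^{o(m)}$ at $y=2b/(1+\rho^2)$. Because $\ell=e^{-\lambda m/2+o(m)}$, the relative variation of $d_m$ over $v\in[0,\ell]$ tends to zero. Hence
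$$
\Big|\int q\,(\nu*k)\Big|=\ell\,|\alpha|^{m/2}e^{o(m)}=\exp\{-(1+o(1))\sqrt{\lambda\log n}\}.
$$

**Monotone protocols.** Take $q=1_{(-\infty,0]}$. If $\rho=1$, the choice $\nu=g_0/(C\sqrt n)$ gives lower bounds of order $n^{-1/2}$, since $b\ne0$.

Now let $\rho\ne1$, $K^2=\log n$ and $\beta=b$. Put $r(z)=(z-z_0)/(1+z)^3$, where $z_0=\bar z_*$ if $\rho<1$ and $z_0=0$ if $\rho>1$. Define
$$
F(h)=h\,r\Big(\frac{h+3}K\Big)\,e^{\Psi_K(h+3)-K^2/2},\qquad\mathcal L\tilde\nu(h)=F(h)\,\chi(h)\,e^{-h^2/2}.
$$
Since $\Psi$ is uniformly continuous, on $|\operatorname{Re}h|\le2$ we have
$$
|F(h)|+|F(h)/h|\le(1+|t|)^{-1}\exp\{-\tfrac12\min(t^2,K^2)+o(K^2)\}.\tag{12}
$$
By (9), (10) and (12), $|\tilde\nu(s)|\le e^{o(K^2)}e^{-2|s|}$.

The function $F$ lies in $H^2$ of the right half-plane, so $F=\mathcal Lf$ for some $f$ vanishing on $(-\infty,0)$. The transform of $\tilde\nu*\phi-f$ is $F\cdot(\chi-1)$. Plancherel's theorem on $\operatorname{Re}h=1$, with (9) and (12), gives
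$$
\int_{-\infty}^0|\tilde\nu*\phi|^2e^{2|v|}dv\le e^{-K^2+o(K^2)}.
$$

Since $F(0)=0$, Fourier inversion gives
$$
\int_{-\infty}^0\tilde\nu*k=\frac1{2\pi i}\int_{i\mathbb R}F(h)\chi(h)\mathcal E(h)\frac{dh}h .
$$
By (9) and (12), replacing $\chi$ with $1[|t|\le K]$ changes this by at most $e^{-\rho^2K^2/2+o(K^2)}$. Substitute $h=Kz-3$ and deform the resulting segment to $\mathcal C$. The two connecting segments near $\pm i$ contribute errors of at most the same size, because $\operatorname{Re}\Sigma(\pm i)=1-\rho^2$. Up to a nonzero constant factor, what remains is
$$
Ke^{-K^2/2}\int_{\mathcal C}e^{K^2\Sigma(z)/2+b'Kz}\,r(z)\,dz,\qquad b'=b-3\tau.\tag{13}
$$

We apply Laplace's method. By Lemma 2, the part of $\mathcal C$ outside small neighbourhoods of $z_*$ and $\bar z_*$ is exponentially negligible. Near $z_*$, write $z=z_*+\zeta x/K$, where $|\zeta|=1$ and $\Sigma''(z_*)\zeta^2=-4a<0$. By dominated convergence, this part of the integral equals
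$$
\frac\zeta K\,e^{K^2\Sigma(z_*)/2+b'Kz_*}\Big\{r(z_*)\int_{\mathbb R}e^{-ax^2+b'\zeta x}dx+o(1)\Big\}.
$$
The limit in braces is nonzero. If $\rho<1$, the second saddle $\bar z_*$ has a prefactor of the same modulus, but its limit is zero because $r(\bar z_*)=0$. So (13) has modulus $e^{-\kappa K^2/2+O(K)}$. This dominates the errors, because $\kappa<\rho^2$.

Let $\nu$ be the real or the imaginary part of $\tilde\nu$, whichever gives the larger integral, multiplied by a suitable factor $e^{-o(K^2)}$. Then (11) holds and $|\int q\,(\nu*k)|\ge n^{-\kappa/2-o(1)}$.

**Policies with overlap.** Let $K^2=\log n$ and $\tilde\nu(s)=e^{-s^2/(2K)}\sin Ks$. Its convolution with the $N(0,\sigma^2)$ density is
$$
\sqrt{\frac K{K+\sigma^2}}\,\exp\Big\{-\frac{\sigma^2K^3+v^2}{2(K+\sigma^2)}\Big\}\sin\frac{K^2v}{K+\sigma^2}.
$$
So $\nu=e^{-CK}\tilde\nu$ satisfies (11) for every $q$, and $\|\nu*k\|_1=e^{-\rho^2K^2/2+O(K)}$. Take $q=\frac12+(\frac12-q_{\min})\operatorname{sign}(\nu*k)$. Since $\int\nu=0$, we get $\int q\,(\nu*k)=n^{-\rho^2/2+o(1)}$.

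Lemma 4 now gives every lower bound in Theorem 4. As $\Omega_{\mathcal Q}$ is nondecreasing, it also completes the proof of Theorem 2. ∎

### A.6 Proof of Theorem 3

Write $\hat P=P_{\hat G,q}$ and $\hat P^*=P^*_{\hat G,q}$, and let $f$ be either $Y$ or $1$. Then
$$
\begin{aligned}
|\mathbb E_P[\hat\omega f]-\mathbb E_{\hat P}[\hat\omega f]|&\le M\varepsilon,\\
|\mathbb E_{\hat P}[\hat\omega f]-\mathbb E_{\hat P^*}[f]|&\le\mathbb E_{\hat P}(\hat g^*/\hat g-M)_+\le\int(k-M\phi)_+,\\
|\mathbb E_{\hat P^*}[f]-\mathbb E_{P^*}[f]|&\le\Omega_{\mathcal Q}(\varepsilon).
\end{aligned}
$$
The second line uses (3) under $\hat P$ and Jensen's inequality.

By Hoeffding's inequality, with probability at least $1-\delta$, both averages $\mathbb E_{\mathcal D_2}[\hat\omega f]$ are within $M\sqrt{\log(4/\delta)/n}$ of their means. Self-normalization [8] ensures $\hat\psi\in[0,1]$, so
$$
|\hat\psi-\psi|\le|\mathbb E_{\mathcal D_2}[\hat\omega]-1|+|\mathbb E_{\mathcal D_2}[\hat\omega Y]-\psi| .
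$$
Combining these bounds proves the theorem. ∎

### A.7 Upper bounds in Theorem 4

**Lemma 5 (Likelihood fit).** Uniformly over $G\in\mathcal G_B$ and all policies $q$, for large $n$, the fit in Definition 3 satisfies $\|P_{\hat G,q}-P_{G,q}\|_1\le n^{-1/2}(\log n)^C$ with probability at least $1-1/n$.

*Proof.* We first build brackets that do not depend on the policy. For $G\in\mathcal G_B$ we have $g_c(v)\le Ce^{-|v|_\infty}$ on $\mathbb R^T$ and $|g_c(z)|\le e^{|z|^2/2}$ on $\mathbb C^T$. By Cauchy's estimates, the Taylor coefficients of $g_c$ at $0$ are bounded by $e^{T/2}$. Also, the Taylor polynomial of degree $C\log^2n$ is within $n^{-2}$ of $g_c$ on the cube $|v|_\infty\le3\log n$.

Round the coefficients of these polynomials to precision $e^{-\log^3n}$. This partitions $\mathcal G_B$ into $\mathcal N\le\exp\{(\log n)^C\}$ cells. Within a cell, $|g_c-g_c'|\le\Delta$, where $\Delta=4n^{-2}$ on the cube and $\Delta=Ce^{-|v|_\infty}$ outside it. For large $n$, $\sum_c\int\Delta\le1/n$.

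Choose $G'$ in each cell and put $u=q_c\,(g_c'+\Delta)$. Since $q_cg'_c$ is a probability density, $\int u\le1+1/n$. Put $\mathsf H^2=\int(\sqrt p-\sqrt u)^2$. Then
$$
\mathbb E_P\sqrt{u/p}\le1+\frac1{2n}-\frac{\mathsf H^2}2,
$$
and Markov's inequality gives
$$
\Pr\Big(\prod_{\mathcal D_1}u/p\ge e^{-1}\Big)\le\exp\{1-|\mathcal D_1|\mathsf H^2/2\}.
$$
By a union bound, with probability at least $1-1/n$, every cell with $\prod_{\mathcal D_1}u/p\ge e^{-1}$ has $\mathsf H^2\le C\log(n\mathcal N)/n$.

The cell containing $\hat G$ is one of these, because $u/p\ge\hat g/g$ at every observation. For that cell, $\|p-u\|_1\le3\mathsf H$ and $\|u-q_c\hat g_c\|_1\le2/n$. ∎

It remains to control the truncation. If $x=-b\mathbf 1+\rho\xi$ is drawn from $k$, then
$$
\log\{k(x)/\phi(x)\}=\tau|\xi|^2/2+O(1+|\xi|),\qquad\int(k-M\phi)_+\le\Pr\{k(x)>M\phi(x)\}.
$$
For the stated $M$, this probability is eventually zero if $\rho<1$. It is at most $\exp\{-(\log n)^{3/2}/C\}$ if $\rho=1$, and at most $M^{-1/\tau+o(1)}=n^{-1/(2\rho^2)+o(1)}$ if $\rho>1$.

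Apply Lemma 5 and Theorem 3 with $\delta=1/n$, and add the $O(n^{-1/2})$ error of $\mathbb E_{\mathcal D}[Y]$. This gives
$$
\mathbb E\,|\widehat{\mathrm{DSE}}-\mathrm{DSE}|\le2\,\Omega_{\mathcal Q}\big(n^{-1/2}(\log n)^C\big)+n^{-\min(1,\rho^{-2})/2+o(1)} .
$$
By Theorem 2, the first term has the claimed size in each case. The second term is no larger, up to a factor $n^{o(1)}$, provided that $\kappa\le\rho^{-2}$ when $\rho>1$.

To check this, note that (4) gives $\kappa\rho^2=\frac4{\pi^2}(\vartheta^2+\vartheta\cot\vartheta)$. On $(0,\pi/4]$ the expression in parentheses is at most $\pi^2/16+1<\pi^2/4$. On $[\pi/4,\pi/2]$ its derivative is $\cot\vartheta+\vartheta(2-\csc^2\vartheta)\ge0$, so it is at most its final value $\pi^2/4$. Hence $\kappa\rho^2\le1$, which completes the proof of Theorem 4. ∎
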